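# A short proof of the pseudo-polynomial cases of the stochastic knapsack problem with simple penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Fortz, Labbé, Louveaux and Poss proved that three cases of the stochastic knapsack problem with a linear overflow penalty are $\mathcal{NP}$-hard and solvable in pseudo-polynomial time. We obtain all three theorems from one reduction and one recursion. The proof covers $n$ independent weights $\mathcal N(\mu_i,\lambda\mu_i)$ with non-negative integer means and a common $\lambda\ge0$, arbitrary profits, and an independent random capacity. The algorithm takes $O(n\sum\mu_i)$ operations, counting an evaluation of the expected overflow as one operation. Neither concavity nor quadratic binary optimization is needed. For fixed integer weights and uniform capacity, the expected overflow is explicit, and the proof removes both a sign condition and the penalty factor from the original result.

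**Keywords** Stochastic knapsack · Simple recourse · Subset sum · Dynamic programming · Weak $\mathcal{NP}$-hardness

## 1 Introduction

When the weights or the capacity of a knapsack are uncertain, a selection of items made in advance may turn out not to fit. A common model accepts this risk and charges a price $K$ for each unit of expected overflow. Its objective is non-linear, which raises the question of when it remains as tractable as the deterministic knapsack problem.

Several methods are available for Gaussian weights, including branch-and-bound [3, 8] and piecewise linear approximation [11]; the latter paper also surveys the literature. Complexity was studied by Fortz, Labbé, Louveaux and Poss [4]. For $n$ items whose fixed or mean weights are integers with sum $W$, they prove that the following problems are $\mathcal{NP}$-hard and have pseudo-polynomial algorithms. (Statement numbers refer to the manuscript version of [4].)

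- **Fixed weights and uniform capacity** (Theorem 1). The time is $O(nKW)$, under a sign condition on the data. The proof cuts the objective into three pieces, leading to two knapsack problems and a half-product problem, for which it invokes Badics and Boros [1].
- **Subset sum with Gaussian weights** (Theorem 2). The time is $O(nW)$, for a positive random capacity and a common variance-to-mean ratio $\lambda\le1$. The proof extends the objective to a function of one real variable, examines its second derivative, locates its maximum, and solves a subset sum problem on each side.
- **Subset sum with fixed weights** (Theorem 3). The time is $O(nW)$, for an arbitrary random capacity. The proof follows the previous one, with a different concavity argument.

In this paper we prove the three theorems together. In each case the penalty is determined by an integer between $0$ and $W$, and this integer is already the state of Bellman's knapsack recursion [2]. The penalty can therefore serve as the terminal value of the recursion, and its shape plays no role. This removes the sign condition and the factor $K$ from the first result. It also removes the restrictions on $\lambda$ and on the sign of the capacity from the second, and allows arbitrary profits in the last two. Hardness follows from the identity $2\max(0,t)=t+|t|$. It holds for every fixed $\lambda\ge0$, whereas the reduction in [4] sets $\lambda=0$.

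The ingredients are known. Spoerl and Wood [12] use a common mean-to-variance ratio in a stochastic assignment model, and Fortz and Poss [5] use it to linearize probabilistic constraints. That it makes the penalty a function of one variable is observed in [4, Lemma 6]; we prove this again in (3). Morton and Wood [9] apply dynamic programming to a knapsack problem with Gaussian returns of integer mean and variance. The closest algorithm is that of Range, Kozlowski and Petersen [10], who treat a more general overflow model by dynamic programming on a resource-constrained shortest path formulation. Our recursion can be viewed as a one-resource version of that approach, for which a plain table suffices. Our contribution is the resulting short proof of the theorems of [4], under weaker hypotheses.

Section 2 describes the model. Section 3 contains the whole proof and deduces the three theorems. Section 4, on which the proof does not depend, discusses the number of evaluations of the penalty. Section 5 concludes.

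## 2 The model

Let $\mathsf B=\{0,1\}^n$ and $t^+=\max(0,t)$. Sums without limits run over $i=1,\dots,n$. Given profits $p_i$, a penalty factor $K>0$, weights $a_i$ and a capacity $a_0$, the problem is

$$
\max_{x\in\mathsf B}\ Z(x),\qquad Z(x)=\sum p_ix_i-K\,\mathbb E\Big[\Big(\sum a_ix_i-a_0\Big)^+\Big]. \tag{1}
$$

We assume throughout that $a_0,a_1,\dots,a_n$ are independent and that

$$
a_i\sim\mathcal N(\mu_i,\lambda\mu_i),\qquad i=1,\dots,n.
$$

Here the second parameter is the variance, $\lambda\ge0$, and the $\mu_i$ are non-negative integers with sum $W\ge1$. *Fixed weights* are the case $\lambda=0$, and *subset sum* is the case $p=\mu$. The capacity may have any distribution with $\mathbb E[(-a_0)^+]<\infty$. Without this condition every $x$ has an infinite penalty.

Let $\xi$ be a standard Gaussian variable independent of $a_0$, and define the expected overflow

$$
g(z)=\mathbb E\big[(z+\sqrt{\lambda z}\,\xi-a_0)^+\big],\qquad z\ge0. \tag{2}
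$$

Means and variances of independent Gaussians add. Thus, for $x\in\mathsf B$, the load $\sum a_ix_i$ has distribution $\mathcal N(z,\lambda z)$ with $z=\sum\mu_ix_i$. Since the load is independent of $a_0$,

$$
Z(x)=\sum p_ix_i-K\,g\Big(\sum\mu_ix_i\Big). \tag{3}
$$

Running times count arithmetic operations and comparisons. An algorithm for an arbitrary capacity needs access to its distribution, and we count an evaluation of $g$ as one operation. The bounds in [4, Theorems 2 and 3] likewise leave out the cost of computing this expectation. For fixed weights and uniform capacity no such convention is needed.

## 3 Pseudo-polynomial cases

**Theorem 1** *Under the assumptions of Section 2, problem (1) is $\mathcal{NP}$-hard for every fixed $\lambda\ge0$. It can be solved with $O(nW)$ operations, of which $W+1$ are evaluations of $g$.*

The two assertions are Lemmas 1 and 2. The only outside result we use is the $\mathcal{NP}$-completeness of SUBSET SUM [7], [6, problem SP13]: given positive integers $w_1,\dots,w_n,b$, decide whether $\sum w_ix_i=b$ for some $x\in\mathsf B$.

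**Lemma 1** *For every fixed $\lambda\ge0$, problem (1) is $\mathcal{NP}$-hard even with $p=\mu$ and $K=2$. This holds when $a_0$ is a positive integer constant, and also when $a_0$ is uniform on an interval with positive integer endpoints.*

*Proof* Given an instance of SUBSET SUM, put $M=\lceil\lambda\rceil b+2$ and $p_i=\mu_i=Mw_i$. Let $a_0$ be either equal to $Mb$ or uniform on $[Mb-1,Mb+1]$. For $x\in\mathsf B$ write $D=\sum a_ix_i-a_0$. Since $2D^+=D+|D|$,

$$
Z(x)=Mb-\mathbb E|D|.
$$

If $\sum w_ix_i\ne b$, then $\mathbb E|D|\ge|\mathbb ED|\ge M$. If $\sum w_ix_i=b$, then $\mathbb ED=0$ and

$$
(\mathbb E|D|)^2\le\operatorname{Var}D\le\lambda Mb+1\le(M-1)^2 .
$$

So the optimum is at least $Mb-M+1$ for a yes-instance and at most $Mb-M$ for a no-instance. For a yes-instance, every optimal $x$ satisfies $\sum w_ix_i=b$. □

**Lemma 2** *Given $g(0),\dots,g(W)$, an optimal solution of (1) can be found with $O(nW)$ operations.*

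*Proof* For $0\le i\le n$ and each integer $z$ with $0\le z\le\mu_1+\dots+\mu_i$, let

$$
V_i(z)=\max_{x_{i+1},\dots,x_n\in\{0,1\}}\Big\{\sum_{j>i}p_jx_j-K\,g\Big(z+\sum_{j>i}\mu_jx_j\Big)\Big\}.
$$

By (3), the optimum of (1) is $V_0(0)$. Distinguishing $x_i=0$ from $x_i=1$ gives

$$
V_n(z)=-Kg(z),\qquad V_{i-1}(z)=\max\{V_i(z),\ p_i+V_i(z+\mu_i)\}. \tag{4}
$$

The table has at most $(n+1)(W+1)$ entries, and each takes $O(1)$ operations. To recover a solution, start from $z=0$. For $i=1,\dots,n$, choose an $x_i$ attaining the maximum in (4) and add $\mu_ix_i$ to $z$. □

This proves Theorem 1. The theorems of [4] are the following special cases.

### 3.1 Fixed weights and uniform capacity

**Corollary 1** *Let the weights $a_i$ be fixed positive integers, and let $a_0$ be uniform between positive integers $\ell<u$. Then (1) is $\mathcal{NP}$-hard and can be solved with $O(n\sum a_i)$ arithmetic operations and comparisons.*

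*Proof* Apply Lemmas 1 and 2 with $\lambda=0$. Each value of $g$ takes $O(1)$ operations, because

$$
g(z)=\frac1{u-\ell}\int_\ell^u(z-t)^+\,dt=\frac{\big((z-\ell)^+\big)^2-\big((z-u)^+\big)^2}{2(u-\ell)}.\qquad\square
$$

This contains [4, Theorem 1], which has integer data, gives the bound $O(nK\sum a_i)$, and requires

$$
p_i+\frac{Ka_i(2\ell-a_i)}{2(u-\ell)}\ge0\qquad\text{for all }i.
$$

For integer data, multiplying (4) by $2(u-\ell)$ makes every entry an integer of polynomial length. The algorithm is then exact and pseudo-polynomial in the bit model as well.

### 3.2 Subset sum

**Corollary 2** *Let $p=\mu$ be a non-negative integer vector. In each of the following cases, (1) is $\mathcal{NP}$-hard and can be solved with $O(n\sum\mu_i)$ operations, counted as in Section 2:*

1. *$a_i\sim\mathcal N(\mu_i,\lambda\mu_i)$ with $0\le\lambda\le1$, and $a_0$ is a positive random variable;*
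2. *$a_i=\mu_i$ is fixed, and $a_0$ is any random variable for which the penalty is finite.*

*Proof* Lemma 2 applies to both classes. Both contain the instances of Lemma 1, with $\lambda=0$ for the second. □

These are Theorems 2 and 3 of [4].

## 4 Number of evaluations of the penalty

Lemma 2 evaluates $g$ at $W+1$ points, whereas the subset sum algorithms of [4] use a binary search. This economy is not part of the statements in [4], but it matters when integration is expensive. We show that it can be kept under the same hypotheses. The idea of using concavity is taken from [4], and this is the only place where we need it.

**Proposition 1** *In both cases of Corollary 2, problem (1) can be solved with $O(nW)$ operations, of which at most $2\lceil\log_2W\rceil+2$ are evaluations of $g$.*

*Proof* We first check that $g$ is convex on $[1,\infty)$. Expectation preserves convexity, so it suffices to treat a constant capacity $a_0=c$. For $\lambda=0$ we have $g(z)=(z-c)^+$, which is convex.

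For $0<\lambda\le1$ and $c\ge0$, put $s=\sqrt{\lambda z}$ and $d=(z-c)/s$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Integrating (2) gives $g=(z-c)\Phi(d)+s\varphi(d)$. From $\varphi'(d)=-d\varphi(d)$, $s'=s/(2z)$ and $d'=(z+c)/(2zs)$ we obtain

$$
g'=\Phi(d)+\frac{s}{2z}\,\varphi(d),\qquad g''=\frac{(z+c)^2-\lambda z}{4z^2s}\,\varphi(d).
$$

Hence $g''\ge0$ for $z\ge1$. In both cases, therefore, $H(z)=z-Kg(z)$ is concave on $[1,\infty)$.

By (3), we must maximize $H$ over the subset sums of $\mu$. These form the set $S_n$ given by $S_0=\{0\}$ and $S_i=S_{i-1}\cup(S_{i-1}+\mu_i)$. Boolean arrays for these sets take $O(nW)$ operations to compute, and a subset with any given sum in $S_n$ is found by tracing back.

Let $z_1<\dots<z_m$ be the positive elements of $S_n$, so that $m\le W$. By concavity, the slopes of $H$ between consecutive $z_j$ are non-increasing. A best positive sum is therefore the first $z_j$ with $H(z_{j+1})\le H(z_j)$, or $z_m$ if there is none. Binary search finds it with at most $\lceil\log_2m\rceil$ comparisons of two values of $H$. One more comparison, with $H(0)$, gives the optimum. □

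The point $0$ has to be treated separately. Lemma 7 in the manuscript of [4] asserts concavity on all of $[0,W]$, and this can fail near the origin. Take $\lambda=K=1$ and $a_0=c=0.02$. With $X_z\sim\mathcal N(z,z)$ we have $H(z)=c-\mathbb E[(c-X_z)^+]$, so

$$
H(0)=0,\qquad H(1)\le c-P(X_1\le-1)=0.02-\Phi(-2)<0,\qquad \lim_{z\to\infty}H(z)=c>0.
$$

The proof in Section 3 makes no use of concavity, so it establishes [4, Theorem 2] for these instances too.

## 5 Conclusion

The three complexity theorems of [4] follow from one reduction from SUBSET SUM and from the knapsack recursion with the expected penalty as terminal value. For the algorithm, the only probabilistic fact required is that the distribution of the load is determined by the integer $\sum\mu_ix_i$. With $g$ redefined accordingly, Lemma 2 therefore also applies to independent Poisson weights with integer means, and to independent gamma weights with integer shapes and a common scale, a family considered in [5]. Our results concern worst-case complexity, and we have not compared the recursion numerically with the branch-and-cut method of [4].
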